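# The logarithmic price of a question-independent sequencing design for single-cell population averages

Claude

*Autonomous unpublished manuscript*

How many extra reads does it take to run a single-cell experiment before knowing what will be asked of the data? We answer this for population averages of bounded functions of a cell's expression profile. Reads are modeled as independent draws from the profile, and error is the worst-case mean squared error over all populations on a given set of profiles. We show that one fixed design with $O(B\log B)$ reads comes within a constant factor, on every such question, of the best $B$-read design that knows the question and resequences cells adaptively. The logarithm is necessary even if only one of these two advantages is withheld. A design with a single depth needs order $B^2$ reads for the same guarantee.

---

A single-cell RNA-seq experiment divides a finite number of reads among cells. Zhang, Ntranos and Tse<sup>1</sup> studied this division for designs in which all cells share one depth. For moments, covariances and inactive probabilities, they recommend about one read per cell for the gene concerned. When several genes matter, the least expressed of them sets the depth.

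This recommendation requires the question to come before the experiment. A reference atlas<sup>2</sup> is built in the opposite order, and its users will study genes and statistics that its designers did not anticipate. An investigator with one question can also sequence adaptively, inspecting many cells cheaply and returning to the informative ones. How far behind such an investigator must an atlas fall?

Allocation has since been studied for several particular targets. Kim, Kubal and Schiebinger<sup>3</sup> treat the empirical distribution of profiles in Wasserstein distance. For the distribution of a scalar mean, Liu<sup>4</sup> shows that unequal depths improve the rate and that adaptivity adds nothing further. Elsewhere adaptivity does help. Lee and Valiant<sup>5</sup> find a logarithmic gain for the frequency of a rare class of coins, and Wang et al.<sup>6</sup> find polynomial gains over equal sampling for quantiles and maxima. Adaptive and preassigned sampling have also been compared for nested expectations<sup>7</sup>. To our knowledge, no published result compares one design with all adaptive designs on all population averages, in any dimension.

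Here we make that comparison and determine its cost up to constant factors. Our design spends equally at every scale of depth, a device familiar from multilevel Monte Carlo<sup>8</sup>, universal restarts<sup>9</sup> and Hyperband<sup>10</sup>. Such a design plainly contains every fixed design with $B$ reads. It does not contain the adaptive ones, which choose the cells to sequence deeply. The main point is that it matches their worst-case error anyway, with no second logarithm.

## Results

**Model overview.** A *question* consists of a set $K$ of possible expression profiles and a bounded score $\varphi$ on $K$. The goal is to estimate the average score in an unknown population on $K$. The score may be a power of one gene's expression, the indicator of a cell type, or the entropy of the whole profile.

The benchmark is the best adaptive design for that question with $B$ reads. We allow the benchmark to be restricted to between $m$ and $M$ reads for each cell that it uses, and we write $L=1+\log_2(M/m)$. The choice $m=1$, $M=B$ imposes no restriction.

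**A universal budget allocation.** The *ladder* has one rung for each $t=m,2m,4m,\dots,M$. Rung $t$ consists of $B/t$ cells with $3t$ reads each, so the ladder uses $3LB$ reads. On every question, its worst-case root mean squared error is at most nine times that of the benchmark (Theorem 1 in Methods). The constant does not depend on the number of genes, their expression levels, or the smoothness of the score. With a different constant, the result also holds for variances, covariances and other polynomials in finitely many averages (Corollary 1).

**Limits to improvement.** Table 1 gives the cost of matching the benchmark within a constant factor. Giving up adaptivity costs a factor $L$, and so does not knowing the question. Giving up both still costs only $L$.

**Table 1. Reads needed to match the benchmark on every question.**

| Design | Knows the question | Order of reads |
|---|---|---|
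| Fixed | Yes | $BL$ |
| Adaptive | No | $BL$ |
| Fixed | No | $BL$ |
| Fixed, with $r\le L$ distinct depths | No | $Br(M/m)^{1/r}$ |
| Fixed, with one depth | No | $BM/m$ |

*The lower bounds assume $m\ge2$ and that $B/M$ exceeds a large constant. The upper bounds use depths up to $3M$.*

For fixed designs, the factor $L$ is already forced by the second moments of single genes at different expression levels. On these questions alone, a single depth loses a factor of order at least $\sqrt{M/m}$ (Theorem 2).

**The estimator.** The construction has two steps. First, we replace the adaptive experiment by a sequential procedure that examines one cell and returns a nearly unbiased estimate of its score. This step adapts the duality between two-point lower bounds and affine estimators<sup>11,12</sup>. It is close in spirit to the one-coin reduction of Lee and Valiant<sup>5</sup> and to the minimax theorem of Ben-David and Blais<sup>13</sup>.

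Second, we remove the adaptivity. We split the procedure's output according to the scale $t$ of its running time and assign each part to a rung. The procedure may reach scale $t$ only rarely, so running it once per cell would waste almost all the reads on that rung. We instead restart it on the *same* cell until the reads run out. The mean over completed runs is unbiased, by a classical observation<sup>14,15</sup>. We show that its second moment falls by just the factor needed to offset the small number of cells on the rung (Lemma 3).

## Discussion

The one-read rule<sup>1</sup> identifies a good depth for a given gene. Our results show that, for population averages, the choice of genes and statistics can be postponed until after sequencing at a logarithmic cost. If the range of depths is limited, this cost factor does not grow with the budget. Nothing in the proofs is specific to genes. Theorems 1 and 2(b) therefore also determine the order of the largest worst-case advantage of adaptive sampling for nested expectations with finitely many inner outcomes.

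The comparison is between worst cases over *all* populations on $K$. It does not cover promises about frequencies, such as a promise that the cells needing deep sequencing are rare. It concerns scalar targets, and we make no claim about matrix norms or distances between distributions. The estimator depends on the question and is obtained by a minimax argument, with no guarantee of fast computation. Finally, the model ignores saturation of the molecule pool, and the constants have not been optimized.

## Methods

**Model.** A profile is a probability vector on a finite set of genes. Cells have independent profiles $X_c\sim P$, and given $X_c$, the reads of cell $c$ are independent draws from $X_c$. If a cell receives a $\mathrm{Poi}(t)$ number of reads, its gene counts are independent $\mathrm{Poi}(tX_{cg})$ variables. This is the model of ref. 1 with unit size factors.

A *design* decides, read by read, which cell to read next or whether to stop. It may use earlier reads and independent randomness. It has budget $B'$ if it never uses more than $B'$ reads. It is *fixed* if its list of depths is deterministic.

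Fix powers of two $m\le M\le B$, and let $\mathcal T=\{m,2m,\dots,M\}$, so that $|\mathcal T|=L$. A *benchmark design* has budget $B$, and every cell that it uses ends with between $m$ and $M$ reads.

**Quantities to estimate.** A question is a pair $(K,\varphi)$, where $K$ is a nonempty Borel set of profiles and $\varphi:K\to\mathbb R$ is bounded and measurable. The target is $\theta(P)=\mathbb E_P\,\varphi(X)$. For example, the scores $x_g^k$, $e^{-\kappa x_g}$ and $e^{-\kappa(x_g+x_h)}$ give the moments and inactive probabilities of ref. 1. For a design $\mathcal D$, put

$$R_{\mathcal D}(K,\varphi)=\inf_{\hat\theta}\ \sup_{P\text{ on }K}\ \mathbb E_P(\hat\theta-\theta(P))^2 .$$

Let $R^*(K,\varphi)$ be the infimum of this risk over benchmark designs. We call $\mathcal D$ *$A$-competitive* for the question if $R_{\mathcal D}\le AR^*$.

**Universal budget allocation.** Recall that the ladder has $B/t$ cells of depth $3t$ for each $t\in\mathcal T$.

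**Theorem 1.** *The ladder, which uses $3LB$ reads, is $81$-competitive for every question. This remains true if each depth is replaced by an independent Poisson number of reads with the same mean. For each integer $1\le r\le L$, there is also a fixed design that is $81$-competitive for every question, has at most $r$ distinct depths, and uses at most $6r(M/m)^{1/r}B$ reads.*

Risks and competitiveness are defined in the same way for other real-valued targets.

**Corollary 1.** *Let the target be $F(\mathbb E_P\varphi_1,\dots,\mathbb E_P\varphi_q)$, where the $\varphi_i$ are bounded scores on $K$ and $F$ is a polynomial of degree $d\ge1$. The ladder is competitive for this target with a constant depending only on $q$ and $d$.*

**Lower bounds.** For $k\in\mathcal T$, the *second-moment question at level $1/k$* has the two-gene profiles $(x,1-x)$ with $0\le x\le1/k$, and the score $x^2$. The designs bounded in the next theorem need not obey the depth limits $m$ and $M$.

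**Theorem 2.** *Let $C_0=10^6$, $A\ge1$, $m\ge2$ and $B\ge C_0AM$. Put $b=B/(C_0A)$.*

*(a) A fixed design that is $A$-competitive for all $L$ second-moment questions uses at least $Lb$ reads. If it has a single depth, it uses at least $\sqrt{M/m}\,b$ reads.*

*(b) There is a single question for which every $A$-competitive fixed design uses at least $Lb$ reads.*

*(c) There are $L$ questions with a common set $K$ such that any design, adaptive or not, that is $A$-competitive for all of them has budget at least $Lb$. If the design is fixed and has at most $r\le L$ distinct depths, it uses at least $r(M/m)^{1/r}b$ reads.*

Removing the depth limits can only lower $R^*$. We may therefore treat the unrestricted benchmark by applying Theorem 2 with $m=2$ and with $M$ the largest power of two not exceeding $B/(C_0A)$. For fixed $A\ge81$ and large $B$, the two theorems give $\Theta(B\log B)$ reads in general and $\Theta(B^2)$ reads with a single depth.

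## Supplementary Note 1. Information in an adaptive experiment

For a population $P$ and a string of reads $y$, write $P(y)=\mathbb E_P\prod_iX_{y_i}$. Given populations $P$ and $Q$, define

$$P_u=\frac{1-u}{2}P+\frac{1+u}{2}Q\quad(|u|\le\tfrac12),\qquad D(y)=\frac{Q(y)-P(y)}{Q(y)+P(y)},$$

with $0/0=0$. Then $|D|\le1$ and $P_u(y)=P_0(y)(1+uD(y))$. Put $\Delta=\theta(Q)-\theta(P)$, and write $\mathbb E_u$ for expectation under $P_u$.

**Lemma 1.** *Consider any design with finite budget, and let $Y_c$ be the final string of reads from cell $c$. The Fisher information for $u$ is*

$$I(u)=\sum_c\mathbb E_u\left[\frac{D(Y_c)^2}{(1+uD(Y_c))^2}\right].\tag{1}$$

*Give $u$ the prior density $2\cos^2(\pi u)$ on $[-\frac12,\frac12]$, and let $\bar I$ be the prior mean of $I(u)$. Every estimator of $\theta(P_u)$ has Bayes mean squared error at least*

$$\frac{\Delta^2}{4(4\pi^2+\bar I)}.\tag{2}$$

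*Proof.* Include the design's randomness in the data. The likelihood is $\prod_cP_u(Y_c)$ times a factor that does not depend on $u$. The derivative of its logarithm is $\sum_cS(Y_c)$, where

$$S(y)=\frac{\partial_uP_u(y)}{P_u(y)}=\frac{D(y)}{1+uD(y)}.$$

Given the past, the next read from a cell with current string $y$ is gene $g$ with probability $P_u(yg)/P_u(y)$. Since $\sum_gP_u(yg)=P_u(y)$, each cell's value of $S$ is a martingale starting at zero. Only one of these martingales moves at each read, so they are orthogonal. This gives (1).

The van Trees inequality<sup>16</sup> bounds the Bayes mean squared error for $u$ below by $1/(J+\bar I)$, where $J$ is the Fisher information of a smooth prior vanishing at its endpoints. Here $J=4\pi^2$, and $\theta(P_u)$ is affine in $u$ with slope $\Delta/2$. This gives (2). ∎

## Supplementary Note 2. From an experiment to one cell

A *stopping rule* reads a single cell and stops after $\tau\in[m,M]$ reads, with each decision determined by the reads so far. A *procedure* is a finite random mixture of two kinds of action. It may run a stopping rule and output a real function $Z$ of the reads, or it may do nothing, with $\tau=Z=0$. For a cell with profile $x$, write

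$$a(x)=\mathbb E_xZ,\qquad v(x)=\mathbb E_xZ^2,\qquad c(x)=\mathbb E_x\tau .$$

All three are affine under mixing of procedures.

**Lemma 2.** *Let $K$ be finite, let $\varepsilon,\eta>0$, and suppose that $R^*(K,\varphi)\le\varepsilon^2$. There are a procedure and a constant $\mu$ such that*

$$|\varphi(x)-\mu-a(x)|+\sqrt{10\,v(x)c(x)/B}\ \le\ 9\varepsilon+\eta\qquad\text{for all }x\in K.\tag{3}$$

*Proof.* **Step 1: a bound for each pair of populations.** Fix $P$ and $Q$ on $K$. There are finitely many stopping rules, so we may define

$$\lambda=\max_{\text{stopping rules}}\frac{\mathbb E_0D(Y)^2}{\mathbb E_0\tau},$$

where $Y$ is the stopped string.

Take a benchmark design, and draw $M$ potential reads for every cell in advance. Condition on the design's randomness and on the potential reads of all cells other than $c$. The design then either ignores cell $c$ or applies a stopping rule to it. Since $1+uD\ge\frac12$, any stopping rule satisfies

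$$\mathbb E_u\frac{D^2}{(1+uD)^2}=\mathbb E_0\frac{D^2}{1+uD}\le2\lambda\,\mathbb E_0\tau\le4\lambda\,\mathbb E_u\tau .$$

Removing the conditioning and summing over cells gives $I(u)\le4\lambda B$. This holds for every benchmark design, so (2) yields

$$\Delta^2\le16\varepsilon^2(\pi^2+\lambda B).\tag{4}$$

**Step 2: a procedure for each pair.** For any procedure, put

$$e=\varphi-a,\qquad h=\frac{v}{2\varepsilon B}+5\varepsilon c .$$

We claim that for each $P$ and $Q$, some procedure satisfies

$$\mathbb E_Qe-\mathbb E_Pe+\mathbb E_Ph+\mathbb E_Qh\le18\varepsilon.\tag{5}$$

If $\Delta\le18\varepsilon$, do nothing. Otherwise $16\pi^2\varepsilon^2<\Delta^2/2$, so (4) gives $\Delta^2\le32\varepsilon^2\lambda B$ and in particular $\lambda>0$. Take a stopping rule attaining $\lambda$. With probability $1/\mathbb E_0\tau$, run it and output $\Delta D(Y)/(2\lambda)$. With the remaining probability, do nothing. Using $Q(y)-P(y)=2P_0(y)D(y)$, we obtain

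$$\mathbb E_Qa-\mathbb E_Pa=\Delta,\qquad \mathbb E_Pv+\mathbb E_Qv=\frac{\Delta^2}{2\lambda}\le16\varepsilon^2B,\qquad \mathbb E_Pc+\mathbb E_Qc=2 .$$

The left side of (5) is therefore at most $0+8\varepsilon+10\varepsilon$.

**Step 3: one procedure for all pairs.** Consider the payoff $e(x')-e(x)+h(x)+h(x')$, where $(x,x')$ ranges over the finite set $K^2$. It is affine in the procedure, and the procedures form a convex set. By (5), every distribution on $K^2$ admits a procedure with expected payoff at most $18\varepsilon$. The minimax theorem then gives one procedure whose payoffs are all at most $18\varepsilon+2\eta$. That is,

$$\max_K(e+h)-\min_K(e-h)\le18\varepsilon+2\eta .$$

Let $\mu$ be the midpoint of this maximum and this minimum. Then $|e-\mu|+h\le9\varepsilon+\eta$ on $K$. The inequality of arithmetic and geometric means gives $h\ge\sqrt{10vc/B}$, which proves (3). ∎

## Supplementary Note 3. Removing adaptivity

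**Lemma 3.** *For every procedure there are randomized statistics $W_t$, $t\in\mathcal T$, such that $W_t$ uses $3t$ reads of one cell and, for every profile $x$,*

$$\sum_{t\in\mathcal T}\mathbb E_xW_t=a(x),\qquad \sum_{t\in\mathcal T}t\,\mathbb E_xW_t^2\le5\,v(x)c(x).\tag{6}$$

*Proof.* The probability $p$ that the procedure reads at all does not depend on $x$. If $p=0$, take $W_t=0$. Otherwise, condition on reading and multiply the output by $p$. This preserves both $a$ and the product $vc$, so we may assume that $m\le\tau\le M$ always.

Fix $t$ and $x$. A *run* executes the procedure, but abandons it if it has not stopped after $t$ reads. Its length and output are

$$\ell=\min(\tau,t),\qquad \zeta=Z\,\mathbf 1\{t/2<\tau\le t\}.$$

Perform successive runs on fresh reads from the same cell, using fresh randomness. Given $x$, the pairs $(\ell_i,\zeta_i)$ are independent and identically distributed. Define

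$$N=\max\{j:\ell_1+\dots+\ell_j\le3t\},\qquad W_t=\frac1N\sum_{i=1}^N\zeta_i .$$

Then $N\ge1$, and $W_t$ can be computed from the first $3t$ reads.

The event $\{N=j\}$ is unchanged by permuting the first $j$ runs. Hence, for any function $\psi$ of a run,

$$\mathbb E_x\Big[\frac1N\sum_{i\le N}\psi_i\Big]=\sum_{j\ge1}\mathbb E_x\big[\psi_1\mathbf 1\{N=j\}\big]=\mathbb E_x\psi_1.\tag{7}$$

In particular, $\mathbb E_xW_t=\mathbb E_x\zeta$.

A run with nonzero output is longer than $t/2$, so at most five of the $N$ outputs are nonzero. Cauchy–Schwarz and the same symmetry give

$$\mathbb E_xW_t^2\le5\,\mathbb E_x\Big[\frac1{N^2}\sum_{i\le N}\zeta_i^2\Big]=5\,\mathbb E_x\frac{\zeta_1^2}{N}.$$

Let $N'=\max\{j:\ell_2+\dots+\ell_{j+1}\le2t\}$. Then $1\le N'\le N$, and $N'$ is independent of the first run. These $N'$ runs have total length greater than $t$, because one more run, of length at most $t$, takes the total above $2t$. Thus $t/N'$ is at most their mean length. The argument for (7) applies to these runs as well, and gives

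$$\mathbb E_x[t/N']\le\mathbb E_x\ell\le c(x).$$

Combining these bounds,

$$t\,\mathbb E_xW_t^2\le5\,c(x)\,\mathbb E_x\big[Z^2\mathbf 1\{t/2<\tau\le t\}\big].$$

As $t$ ranges over $\mathcal T$, exactly one of the events $\{t/2<\tau\le t\}$ occurs. Summing over $t$ proves both parts of (6). ∎

## Supplementary Note 4. Proofs of the upper bounds

**Proof of Theorem 1.** Let $\varepsilon>0$ satisfy $\varepsilon^2\ge R^*(K,\varphi)$, and suppose first that $K$ is finite. Take the procedure from Lemma 2 and the statistics from Lemma 3. Let $\overline W_t$ be the mean of $W_t$ over the $B/t$ cells on rung $t$, and set

$$\hat\theta=\mu+\sum_{t\in\mathcal T}\overline W_t .$$

The cells are independent, so (6) gives

$$\mathbb E_P\hat\theta=\mu+\mathbb E_Pa,\qquad \operatorname{Var}_P\hat\theta\le\sum_t\frac tB\,\mathbb E_PW_t^2\le\frac{5\,\mathbb E_P[vc]}{B}.$$

With Poisson depths, a cell on rung $t$ receives at least $3t$ reads with a known probability $p_t$. We have $p_t\ge\frac12$, because an integer mean of a Poisson law is also a median<sup>17</sup>. Use $W_t/p_t$ for such a cell and zero for any other cell. This preserves the mean and at most doubles the second moment. In both models, Jensen's inequality and (3) give

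$$\mathbb E_P(\hat\theta-\theta(P))^2\le\mathbb E_P\Big[(\varphi-\mu-a)^2+\frac{10vc}{B}\Big]\le(9\varepsilon+\eta)^2.\tag{8}$$

Now let $K$ be arbitrary. For each cell on rung $t$, retain only its first $3t$ reads, or the fact that it has fewer. The data then take finitely many values. Averaging out auxiliary randomness and clipping to $[\inf_K\varphi,\sup_K\varphi]$ do not increase the error, so we may restrict attention to a compact cube of estimators.

For a finite $K'\subseteq K$ and $\eta>0$, consider the estimators with error at most $(9\varepsilon+\eta)^2$ on all populations on $K'$. They form a closed set, which is nonempty by (8). These sets have the finite intersection property. Hence one estimator has error at most $81\varepsilon^2$ on every finitely supported population.

The error at a general $P$ depends only on $\theta(P)$ and finitely many probabilities $P(y)$. The mean of a bounded random vector lies in the convex hull of its range, so a finitely supported population on $K$ matches all these quantities. The bound therefore holds for every $P$. Letting $\varepsilon^2$ decrease to $R^*$ proves the first two assertions.

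For the last assertion, split $\mathcal T$ into $r$ consecutive groups of at most $\lceil L/r\rceil$ rungs. A group running from $t_0$ to $t_1$ has at most $2B/t_0$ cells, and

$$t_1/t_0\le2^{\lceil L/r\rceil-1}\le(M/m)^{1/r}.$$

Raise all of its cells to depth $3t_1$. The resulting design contains the ladder and uses at most $6(M/m)^{1/r}B$ reads per group. ∎

**Proof of Corollary 1.** Write $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_q)$, $\nu_P=\mathbb E_P\boldsymbol\varphi$ and $H=\operatorname{conv}\boldsymbol\varphi(K)$. Let $\varepsilon^2$ exceed the benchmark risk for $F(\nu_P)$, and fix a finitely supported population $Q$ on $K$.

For $s\in[0,1]$, we can run a benchmark design on $(1-s)Q+sP$. Whenever it requests a new cell, supply a real cell with probability $s$ and a simulated cell from $Q$ otherwise. This estimates $f(s)=F((1-s)\nu_Q+s\nu_P)$ with root mean squared error at most $\varepsilon$.

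The function $f$ is a polynomial of degree at most $d$. By interpolation, there are weights $w_i$ depending only on $d$ such that

$$\nabla F(\nu_Q)\cdot(\nu_P-\nu_Q)=f'(0)=\sum_{i=0}^dw_i\,f(i/d).$$

The value $f(0)$ is known. So $dB$ reads suffice to estimate $\nabla F(\nu_Q)\cdot\nu_P$ with root mean squared error at most $w\varepsilon$, where $w=\sum_i|w_i|$.

Lemma 2 holds for any integer budget. Applying it with $dB$ in place of $B$ multiplies the bound in (8) by at most $d$. Thus, for every $\gamma\in\Gamma:=\nabla F(H)$, the ladder estimates $\gamma\cdot\nu_P$ with root mean squared error at most $9\sqrt d\,w\varepsilon$.

The set $\Gamma$ is bounded. If $\Gamma=\{0\}$, the target is constant. Otherwise, choose a basis $\gamma_1,\dots,\gamma_j\in\Gamma$ of its span whose determinant, in absolute value, is at least half the supremum over such bases. By Cramer's rule, every point of $\overline\Gamma$ has coordinates of absolute value at most 2 in this basis.

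Let $z_i$ be the ladder's estimate of $\gamma_i\cdot\nu_P$, and let $\hat\nu\in\overline H$ minimize $\sum_i|\gamma_i\cdot\hat\nu-z_i|$. The mean value theorem gives

$$|F(\hat\nu)-F(\nu_P)|\le2\sum_i|\gamma_i\cdot(\hat\nu-\nu_P)|\le4\sum_i|z_i-\gamma_i\cdot\nu_P| .$$

Since $j\le q$, the root mean squared error of $F(\hat\nu)$ is at most $36q\sqrt d\,w\varepsilon$. ∎

## Supplementary Note 5. Proof of Theorem 2

Throughout, $B'$ denotes the budget of the competitive design.

**Part (a).** Rescaling a score does not affect competitiveness, so we use $\varphi_k(x)=k^{3/2}x^2$.

We first bound the benchmark risk. At depth $k$, let $Y\sim\mathrm{Bin}(k,x)$ count the reads of the first gene, and put

$$U=\frac{k}{k-1}\,Y(Y-1).$$

Then $\mathbb EU=k^2x^2$. In falling factorials, $(Y)_2^2=(Y)_4+4(Y)_3+2(Y)_2$, and each factorial moment is at most 1 because $kx\le1$. Hence $\mathbb EU^2\le28$. Averaging $U/\sqrt k$ over $B/k$ cells shows that $R^*\le28/B$.

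For the lower bound, let $P$ be the point mass at $x=1/(2k)$, and let $Q$ be uniform on $\{0,1/k\}$. Then $\Delta=1/(4\sqrt k)$. For a string of $t$ reads, with $\rho=1/(2k-1)\le1/k$, we have

$$\mathbb E_0D^2\le\sum_y\frac{(Q(y)-P(y))^2}{P(y)}=\frac{(1+\rho)^t+(1-\rho)^t}{2}-1\le\cosh(t/k)-1 .$$

The right side is at most $(t/k)^2$ when $t\le k$, and $\mathbb E_0D^2\le1$ always. A cell of depth $t$ therefore contributes at most $2\min\{1,t^2/k^2\}$ to (1).

For a fixed design with depths $t_c$, put $z_k=\sum_c\min\{k,t_c^2/k\}$. By (2), its risk on question $k$ is at least

$$\frac1{256\pi^2k+128z_k}.$$

Suppose that this risk is at most $116A/B$ for every $k$. This is weaker than $A$-competitiveness, and we will reuse it in part (b). Since $k\le M\le b$, we obtain

$$128z_k\ge(C_0/116-256\pi^2)\,b,$$

and so $z_k\ge4b$ for every $k$.

Summing two geometric series gives $\sum_{k\in\mathcal T}\min\{k,t^2/k\}\le4t$. Therefore $4Lb\le\sum_kz_k\le4B'$.

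If all cells have depth $t$, then $z_m\le B'm/t$ and $z_M\le B't/M$. Multiplying these gives $B'\ge4b\sqrt{M/m}$.

**Part (b).** Give each $k\in\mathcal T$ its own pair of genes. Let $K$ be the union of the $L$ profile sets from part (a), each placed on its own pair. Let $\varphi=\varphi_k$ on the $k$th set, which we call class $k$. Any one read reveals the class of a cell.

Consider the following adaptive design. Take $m$ reads from each of $n=B/(4m)$ cells, and let $n_k$ be the number of these cells in class $k$. Extend the first $\lceil n_km/k\rceil$ cells of class $k$ to depth $k$. The total number of reads is at most $2nm+2M\le B$, so this is a benchmark design.

Let $\overline U_k$ be the mean of $U$ over the extended cells of class $k$. Omitting empty classes, set

$$\hat\theta=\sum_k\frac{n_k}{n}\,\frac{\overline U_k}{\sqrt k}.$$

Given the classes of all $n$ cells, the variance of $\hat\theta$ is at most

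$$\sum_k\frac{n_k^2}{n^2}\cdot\frac{28}{k}\cdot\frac{k}{n_km}=\frac{28}{nm}.$$

Its conditional mean is the sample average of $\mathbb E_P[\varphi\mid\text{class}]$. That average is unbiased for $\theta(P)$, and its variance is at most $1/(nm)$ because $\varphi^2\le1/m$. Hence $R^*\le29/(nm)=116/B$.

An $A$-competitive fixed design thus has risk at most $116A/B$ on the populations within each class. The argument of part (a) gives $B'\ge Lb$.

**Part (c).** We hide one bit at each scale, using Shamir's secret sharing<sup>18</sup>. Let $\mathbb F$ be a finite field with more than $M^2$ elements. For each $k\in\mathcal T$, a cell carries a polynomial $f_k$ over $\mathbb F$ of degree less than $k$, with $f_k(0)=\beta_k\in\{0,1\}$. Genes are indexed by tuples in $\mathbb F^{L+1}$. The cell's profile is uniform on the tuples

$$\big(z,(f_k(z))_{k\in\mathcal T}\big),\qquad z\ne0 .$$

Let $K$ be the set of these profiles. A profile determines its polynomials, so we may give question $k$ the score $\beta_k/\sqrt k$.

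With a known probability of at least $\frac12$, a cell's first $k$ reads have distinct values of $z$ and so reveal $\beta_k$. Weighting by the inverse of this probability gives an unbiased estimate of the score with second moment at most $2/k$. Using $B/k$ cells shows that $R^*\le2/B$ for each question.

For the lower bound, draw independent parameters $u_k$ from the prior in Lemma 1. In each cell, let the bits be independent with $\Pr(\beta_k=1)=(1+u_k)/2$, and let all other coefficients be independent and uniform. Let $n_k$ be the expected number of cells that receive at least $k$ reads, averaged over this prior.

Fix $k$, condition on the other parameters, and apply Lemma 1 to $u_k$, with $\Delta=1/\sqrt k$. The values of $f_k$ at any $k-1$ distinct nonzero points are jointly uniform, whatever $\beta_k$ is. Thus $D(y)=0$ for every string shorter than $k$, and any other cell contributes at most 4 to (1). Averaging (2) over the other parameters and applying Jensen's inequality shows that the risk on question $k$ is at least

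$$\frac1{16\pi^2k+16kn_k}.$$

This must be at most $2A/B$. Since $k\le b$, it follows that

$$kn_k\ge4b\qquad\text{for all }k\in\mathcal T.\tag{9}$$

The levels $k\le t$ sum to at most $2t$, so $\sum_kkn_k\le2B'$. Together with (9), this gives $B'\ge2Lb$.

Finally, suppose that the design is fixed and has at most $r$ distinct depths. Let $n(s)$ be the number of cells of depth greater than $s$. For $m/2\le s<M$, some $k\in\mathcal T$ lies in $(s,2s]$, so (9) gives $n(s)\ge2b/s$.

By (9), one of the depths is at least $M$. The others cut $[m/2,M)$ into at most $r$ intervals $[s_{i-1},s_i)$, on each of which $n(s)$ is constant. Therefore

$$B'\ge\int_{m/2}^Mn(s)\,ds\ge2b\sum_i\Big(\frac{s_i}{s_{i-1}}-1\Big).$$

The ratios $s_i/s_{i-1}$ have product $2^L$. Pad them with ones to obtain exactly $r$ ratios, and apply the inequality of arithmetic and geometric means. Since $r\le L$,

$$B'\ge2br\,(2^{L/r}-1)\ge br\,2^{L/r}\ge r(M/m)^{1/r}b .\qquad∎$$
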